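# A CRITERION FOR THE FINITE COUPLING OF RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A random field with prescribed marginals is finitely coupled if it almost surely takes finitely many values. Breyer and Roberts constructed such fields when the index set is covered by finitely many 1-small sets on which the densities have integrable envelopes. For jointly measurable fields on standard Borel spaces, we give a necessary and sufficient condition. The marginals must have uniformly integrable densities, and must satisfy a Doeblin condition in which the common random point is replaced by a common random finite set. We also find the largest possible probability of a finite range, and determine which moments of its size can be finite. A uniformly ergodic Markov chain has a collapsing flow of IID fields whenever this Doeblin condition holds on one set of positive stationary measure. In contrast, we construct a reversible, uniformly ergodic chain with a bounded density for which no flow of independent one-step fields ever has finite range.

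## 1. INTRODUCTION

We are concerned in this paper with how few values a random field can take once its marginal laws are fixed. Throughout, $Z$ and $(E,\mathcal E)$ are nonempty standard Borel spaces, $P$ is a probability kernel from $Z$ to $E$, and $P_z=P(z,\cdot)$. A *field for $P$* is a jointly measurable map $\mathfrak X:Z\times\Omega\to E$, on some complete probability space, such that $\mathfrak X(z)\sim P_z$ for every $z$. We write $R\in\{1,2,\dots,\infty\}$ for the number of points in its range, and call the field *finitely coupled* if $R<\infty$ a.s. When $Z=E$, one application of such a field leaves only finitely many trajectories of a Markov chain to follow. This is a standard way to carry out coupling from the past (Propp and Wilson, 1996) on a continuous state space.

**Sufficient conditions.** A set $C\subset Z$ is *1-small* if the laws $P_z$, $z\in C$, have a common nonzero minorant. Breyer and Roberts (2002, Theorems 2 and 5) suppose that $Z=C_1\cup\dots\cup C_N$ and that
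$$\epsilon_i\nu_i\le P_z\le\gamma_i\theta_i,\qquad z\in C_i, \tag{1}$$
for probabilities $\nu_i,\theta_i$ and positive constants $\epsilon_i,\gamma_i$. They obtain a finitely coupled field by running an independence sampler on the space of fields. Their bounds on $R$ and on the running time have geometric tails. Murdoch and Green (1998) give related couplers, and Wilson (2000) treats shift families. A dominated family can always be coupled with countable range (Li and El Gamal, 2018; see also Angel and Spinka, 2019). For finitely many laws, Phan et al. (2026) bound the least value of $\mathbb ER$.

The same problem arises in information theory as channel simulation with shared randomness. For finite alphabets, Cubitt et al. (2011) find the asymptotic cost of exact simulation. Cao et al. (2024) and Oufkir et al. (2024) give nearly matching one-step bounds when an error in the marginals is allowed. None of these results decides which infinite families can be finitely coupled with their exact marginals.

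**A necessary and sufficient condition.** We shall weaken both halves of (1). The lower bound is replaced as follows.

**Definition 1.** *A measurable set $C\subset Z$ is* small of width $k$, *with constant $\epsilon\in(0,1]$, if there is a probability $\nu$ on $E^k$ such that*
$$P_z(A)\ge\epsilon\,\nu(A^k),\qquad z\in C,\ A\in\mathcal E. \tag{2}$$
*It is* small of finite width *if this holds for some $k$ and $\epsilon$.*

Width one is the usual notion of a 1-small set. Under (1), the set $Z$ is small of width $N$, with $\epsilon=\min_i\epsilon_i$ and $\nu=\nu_1\otimes\dots\otimes\nu_N$.

In place of the upper bound we consider, for $0\le u\le1$,
$$L(u)=\inf\big\{\lambda(E):P_z(B)\le u+\lambda(B)\text{ for all }z\in Z,\ B\in\mathcal E\big\}. \tag{3}$$
Here $\lambda$ ranges over finite measures and $\inf\emptyset=\infty$. Put $\rho=\inf\{u:L(u)<\infty\}$. The upper bound in (1) amounts to $L(0)<\infty$. The weaker condition $\rho=0$ says that the $P_z$ have uniformly integrable densities with respect to some probability.

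Our main result, Theorem 7, states that
$$\max_{\mathfrak X}\mathbb P(R<\infty)=\begin{cases}1-\rho&\text{if $Z$ is small of finite width,}\\0&\text{otherwise,}\end{cases} \tag{4}$$
where the maximum is over all fields for $P$ and is attained. The theorem also decides, for every $s>0$, whether $\mathbb ER^s$ can be finite. It rests on Theorem 6, which constructs a single field whose trimmed means are all controlled by $L$. Under (1), the construction can be carried out with a fixed number of draws, and $R$ is then bounded by a constant. Beyond (1), it shows for example that all shifts of a Gaussian measure by a Cameron–Martin ball can be finitely coupled, with tail bounds free of the dimension.

Theorems 9 and 11 concern flows. Theorem 8 of Breyer and Roberts makes the flow of a uniformly ergodic chain collapse under (1). We show that a collapsing flow exists as soon as one set of positive stationary measure is small of finite width. No density, covering or upper bound is needed. We then show that uniform ergodicity and a bounded density do not suffice on their own.

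## 2. TWO OBSTRUCTIONS TO FINITE COUPLING

We use three standard facts about standard Borel spaces (Kallenberg, 2002; Dellacherie and Meyer, 1978).

- Every probability kernel has a field of the form $f(z,U)$, with $U$ uniform on $[0,1]$.
- The absolutely continuous part of a finite kernel, relative to a finite measure, has a jointly measurable density.
- A measurable subset of $Z\times\Omega$ has a measurable projection on the complete space $\Omega$, and a measurable section over that projection.

Apply the last fact successively to the sets $\{(z,\omega):\mathfrak X(z)\notin\{Y_1,\dots,Y_{i-1}\}\}$. This shows that $R$ is measurable, and gives random variables $Y_1,Y_2,\dots$ such that $Y_1,\dots,Y_R$ list the range when it is finite. We put $Y_i=Y_1$ for $i>R$.

Let us first justify the description of $\rho=0$ given above. If $P_z=p(z,\cdot)\mu$ for a probability $\mu$, then $P_z(B)\le P_z(p(z,\cdot)>t)+t\mu(B)$. Uniform integrability therefore gives $\rho=0$. Conversely, if $\lambda_n$ is admissible in (3) for $u=2^{-n}$, then the $P_z$ are uniformly absolutely continuous with respect to $\sum_{n\ge1}2^{-n}\lambda_n/\lambda_n(E)$.

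Since $R$ may have infinite mean, we measure it by its *trimmed means*. Let $r(v)=\inf\{t\ge0:\mathbb P(R>t)\le v\}$ be its decreasing rearrangement, and set
$$T_u=\int_u^1r(v)\,dv=\min\big\{\mathbb E[\psi R]:0\le\psi\le1,\ \mathbb E\psi\ge1-u\big\}, \tag{5}$$
with $0\cdot\infty=0$. Thus $T_u$ is the mean of $R$ after the worst fraction $u$ of outcomes has been discarded, and $T_0=\mathbb ER$.

**Proposition 2.** *Let $\mathfrak X$ be any field for $P$.*

(a) *If $\mathbb P(R\le k)=\epsilon>0$, then $Z$ is small of width $k$ with constant $\epsilon$.*

(b) *$T_u\ge L(u)$ for all $u\in[0,1]$, and $\mathbb P(R=\infty)\ge\rho$.*

*Proof.* (a) Let $\nu$ be the law of $(Y_1,\dots,Y_k)$ given $R\le k$. If $R\le k$ and all these points lie in $A$, then $\mathfrak X(z)\in A$. This is (2).

(b) Suppose $T_u<\infty$ and let $\psi$ attain (5). Then $\psi=0$ a.s. on $\{R=\infty\}$. The measure $\lambda(B)=\mathbb E\big[\psi\sum_{i\le R}1_B(Y_i)\big]$ has mass $T_u$, and
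$$P_z(B)\le\mathbb E[1-\psi]+\mathbb E\big[\psi1_B(\mathfrak X(z))\big]\le u+\lambda(B).$$
Hence $L(u)\le T_u$. The last assertion follows because $T_u<\infty$ whenever $u>\mathbb P(R=\infty)$. $\square$

For finite alphabets, $\log L(u)$ is essentially the smooth max-information, and part (b) is a form of the converse bound of Cao et al. (2024).

We next turn (2) into a random selection. For a single $z$ this is a case of the theorems of Strassen (1965) and Artstein (1983). We include a proof because the selection must be measurable in $z$.

**Lemma 3.** *Suppose that (2) holds with $C=Z$. There is a jointly measurable field $\mathfrak S$, all of whose values are coordinates of a single random vector with law $\nu$, whose marginals $\nu_z$ satisfy $\epsilon\nu_z\le P_z$ for every $z$.*

*Proof.* Let $W$ be the set of $w\in L^2(\nu;\mathbb R^k)$ with $w_i\ge0$ and $\sum_iw_i=1$. For $w\in W$ put
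$$\nu^w(B)=\int\sum_iw_i(y)1_B(y_i)\,\nu(dy).$$
Take a refining sequence of finite partitions $\mathcal A_n$ generating $\mathcal E$, and let
$$K_n(z)=\{w\in W:\epsilon\nu^w(a)\le P_z(a)\text{ for all }a\in\mathcal A_n\}.$$
These sets are closed and convex, and they decrease in $n$.

They are also nonempty. Give each cell $a_1\times\dots\times a_k$, with $a_i\in\mathcal A_n$, a supply equal to its $\epsilon\nu$-measure. Allow this supply to be shipped to any of $a_1,\dots,a_k$, and give the atom $a$ capacity $P_z(a)$. By the supply–demand theorem (Gale, 1957), everything can be shipped provided that no set of atoms has less capacity than the total supply which can go nowhere else. For a set of atoms with union $A$, that supply is $\epsilon\nu(A^k)$, so the proviso is (2). The proportions shipped define an element of $K_n(z)$.

Let $w^n(z)$ be the element of least norm in $K_n(z)$. For $m\ge n$, the projection inequality gives
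$$\|w^m(z)-w^n(z)\|^2\le\|w^m(z)\|^2-\|w^n(z)\|^2.$$
The norms are at most one, so $w^n(z)$ converges to some $w(z)\in\bigcap_nK_n(z)$. By the monotone class theorem, $\epsilon\nu^{w(z)}\le P_z$ on $\mathcal E$.

It remains to check measurability. Averaging over cells preserves $K_n(z)$ and does not increase the norm, so $w^n(z)$ is constant on cells. It is therefore the limit, as $l\to\infty$, of the unique minimizer of
$$\|w\|^2+l\sum_{a\in\mathcal A_n}\big(\epsilon\nu^w(a)-P_z(a)\big)^+$$
over the compact, finite-dimensional set of cellwise constant $w\in W$. This minimizer depends continuously on $(P_z(a))_{a\in\mathcal A_n}$. Hence $w^n(z,y)$ may be taken jointly measurable.

Let $n_j(z)$ be the least $n$ with $\lim_m\|w^m(z)\|^2-\|w^n(z)\|^2\le4^{-j}$. Then $w^{n_j(z)}(z,y)$ is jointly measurable, and for each $z$ it converges $\nu$-a.e. to $w(z)$. Define $w(z,y)$ as the limit where it exists, and as $(1,0,\dots,0)$ elsewhere. Finally, draw $y\sim\nu$, and use one independent uniform variable to set $\mathfrak S(z)=y_i$ with probability $w_i(z,y)$. $\square$

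The best constant in (2) has a dual expression which involves only finitely many of the $P_z$ at a time. Define
$$\alpha_k=\inf\Big\{\sum_jc_jP(z_j,A_j):c_j\ge0,\ \sum_jc_j1_{A_j^k}\ge1\text{ on }E^k\Big\}, \tag{6}$$
the sums being finite. For $k=1$ this is Doeblin's coefficient, and the next result is then the classical maximal coupling.

**Proposition 4.** *We have $\max_{\mathfrak X}\mathbb P(R\le k)=\alpha_k$. In particular, $Z$ is small of finite width if and only if $\alpha_k>0$ for some $k$.*

*Proof.* For any field and any family admissible in (6),
$$\mathbb P(R\le k)\le\sum_jc_j\,\mathbb P\big(R\le k,\ Y_1,\dots,Y_k\in A_j\big)\le\sum_jc_jP(z_j,A_j).$$

For the converse, use the Borel isomorphism theorem to identify $E$ with a closed subset of the Cantor set. For $f\in C(E^k)$, let $q(f)$ be the infimum of $\sum_jc_jP(z_j,A_j)$ over finite families with $c_j\ge0$, $A_j$ clopen and $\sum_jc_j1_{A_j^k}\ge f$. Then $q$ is finite and sublinear, it vanishes on nonpositive functions, and $\alpha_k\le q(1)\le1$.

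The Hahn–Banach theorem gives a linear functional $\Lambda\le q$ with $\Lambda(1)=q(1)$. This functional is positive, so it is a Borel measure on $E^k$. It satisfies $\Lambda(A^k)\le P_z(A)$ for clopen $A$, and hence for all Borel $A$ by the monotone class theorem.

If $q(1)=0$ there is nothing more to prove. Otherwise (2) holds with $\epsilon=q(1)$. Use the field $\mathfrak S$ of Lemma 3 with probability $\epsilon$, and otherwise any field for $(P_z-\epsilon\nu_z)/(1-\epsilon)$. The result is a field for $P$ with $\mathbb P(R\le k)\ge\epsilon\ge\alpha_k$. The same mixture, together with Proposition 2(a), proves the last assertion. $\square$

## 3. GENERATING FIELDS WITH FEW VALUES

We now show that Proposition 2 describes the only obstructions. The plan is to cut $P_z$ into layers, each with an integrable envelope and with a mass which does not depend on $z$. One layer is chosen at random for the whole field. It is simulated by a fixed number of rejection steps, and the indices which reject every proposal fall back on $\mathfrak S$.

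Truncated rejection sampling is the tool used for approximate simulation by Cao et al. (2024) and Oufkir et al. (2024). Splitting off a minorant is the basis of the multigamma coupler of Murdoch and Green (1998), and Yu and Tan (2020) use a splitting to make approximate simulations exact. Here the two devices are applied to infinitely many layers, with a minorant which is allowed to depend on $z$.

For $t>0$, put
$$\kappa(t)=\inf_{\lambda(E)=t}\ \sup_z\,(P_z-\lambda)^+(E).$$

**Lemma 5.** *This infimum is attained. Moreover, $\kappa(t)\le v$ whenever $L(v)<t$, and $\kappa(t)\downarrow\rho$ as $t\to\infty$.*

*Proof.* Take a minimizing sequence, and a finite measure $\mu$ dominating all its terms. By the theorem of Komlós (1967), every bounded sequence in $L^1(\mu)$ has a subsequence whose Cesàro means converge a.e. Apply this to the densities, and call the limit $g$. By convexity, the Cesàro means are again a minimizing sequence. Fatou's lemma gives $\int g\,d\mu\le t$ and $(P_z-g\mu)^+(E)\le\kappa(t)$ for every $z$; the part of $P_z$ singular to $\mu$ is unaffected by the limit. Adding mass to $g\mu$ if necessary, we obtain a minimizer.

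The other assertions follow from (3) and the identity $(P_z-\lambda)^+(E)=\sup_B\{P_z(B)-\lambda(B)\}$. $\square$

Assume now that $Z$ is small of width $k$ with constant $\epsilon<1$. This restriction on $\epsilon$ costs nothing, since the constant may be lowered. Take $\mathfrak S$ and $\nu_z$ from Lemma 3. Propositions 2(b) and 4 show that $\rho\le1-\epsilon$.

For $j\ge1$, let $t_j=2^j\epsilon$ and let $\lambda_j$ attain $\kappa(t_j)$. Set
$$h_0=1-\epsilon,\qquad h_j=\min\{1-\epsilon,\kappa(t_j)\},\qquad m_j=h_{j-1}-h_j.$$
Then $h_j\downarrow\rho$.

Starting from $H_0(z)=P_z-\epsilon\nu_z$, we define kernels $Q_j$ and $H_j=H_{j-1}-Q_j$ such that $0\le H_j(z)\le P_z$ and $H_j(z)$ has mass $h_j$. If $m_j=0$, take $Q_j=0$. If $m_j>0$, then $h_j=\kappa(t_j)$. Since $H_{j-1}(z)\le P_z$, the measure $H_{j-1}(z)\wedge\lambda_j$ has mass at least $h_{j-1}-\kappa(t_j)=m_j$. Scale it down to have mass exactly $m_j$, and call the result $Q_j(z)$. We may write
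$$Q_j(z,dy)=a_j(z,y)\lambda_j(dy),$$
with $a_j$ jointly measurable and $0\le a_j\le1$. The decreasing limit $H_\infty(z)$ of the $H_j(z)$ has mass $\rho$, and
$$P_z=\epsilon\nu_z+\sum_{j\ge1}Q_j(z)+H_\infty(z). \tag{7}$$

From now on we omit the layers with $m_j=0$. For the others, put
$$n_j=\Big\lceil\frac{t_j}{m_j}\log\frac1\epsilon\Big\rceil,\qquad\delta_j=\Big(1-\frac{m_j}{t_j}\Big)^{n_j}\le\epsilon,\qquad b_j=\frac{m_j}{1-\delta_j}.$$
Let $b_\infty=\rho$ and $b_0=\epsilon-\sum_{1\le j<\infty}b_j\delta_j$. We have
$$\sum_{1\le j<\infty}b_j\delta_j\le\frac{\epsilon}{1-\epsilon}\sum_jm_j\le\epsilon,$$
so $b_0\ge0$. The $b_j$, including $b_0$ and $b_\infty$, sum to $\epsilon+\sum_jm_j+\rho=1$. The field is generated as follows.

**(LC-1):** Draw $J$ with $\mathbb P(J=j)=b_j$, and independently the field $\mathfrak S$.

**(LC-2):** If $J=0$, output $\mathfrak X=\mathfrak S$.

**(LC-3):** If $J=j$ with $1\le j<\infty$, draw independent variables $\Phi_1,\dots,\Phi_{n_j}\sim\lambda_j/t_j$ and $\xi_1,\dots,\xi_{n_j}\sim U[0,1]$. Set $\mathfrak X(z)=\Phi_i$ for the first $i$ such that $\xi_i<a_j(z,\Phi_i)$. If there is no such $i$, set $\mathfrak X(z)=\mathfrak S(z)$.

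**(LC-4):** If $J=\infty$, output any field for $H_\infty/\rho$, drawn independently.

Write $c_\epsilon=\log(1/\epsilon)/(1-\epsilon)$. The properties of this construction are collected in the next theorem.

**Theorem 6.** *Let $Z$ be small of width $k$ with constant $\epsilon\in(0,1)$.*

(a) *The steps (LC-1), …, (LC-4) produce a field for $P$ with $\mathbb P(R<\infty)=1-\rho$. Simultaneously for all $u\in[0,1]$, it satisfies*
$$L(u)\le T_u\le k+1+4c_\epsilon L\big((1-\epsilon)u\big). \tag{8}$$

(b) *If $L(0)<\infty$, there is a field for $P$ such that $R\le k+1+c_\epsilon L(0)$ for every outcome.*

*Proof.* (a) In step (LC-3), each proposal is accepted with probability $m_j/t_j$, whatever the value of $z$. An accepted proposal has law $Q_j(z)/m_j$. Given $J=j$, the law of $\mathfrak X(z)$ is therefore
$$(1-\delta_j)Q_j(z)/m_j+\delta_j\nu_z.$$
Averaging over $J$ gives the right side of (7), so $\mathfrak X$ is a field for $P$.

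We have $R\le k$ when $J=0$, and $R\le k+n_j$ when $J=j$. Thus $\mathbb P(R<\infty)\ge1-\rho$. Proposition 2(b) gives the reverse inequality, and also the lower bound in (8).

For the upper bound, put $v=(1-\epsilon)u$ and suppose $L(v)<\infty$. Taking $B=E$ in (3) shows that $L(v)\ge1-v\ge\epsilon$. The least $j\ge1$ with $t_j>L(v)$ therefore satisfies $t_j\le2L(v)$, and $h_j\le v$ by Lemma 5. It follows that
$$\mathbb P(J>j)\le\rho+\frac{h_j-\rho}{1-\epsilon}\le u.$$
We may thus take $\psi=1_{\{J\le j\}}$ in (5), and we obtain
$$T_u\le k+\sum_{1\le i\le j}b_in_i\le k+1+c_\epsilon\sum_{1\le i\le j}t_i\le k+1+4c_\epsilon L(v).$$

(b) Choose a measure $\lambda$ with $\lambda\ge P_z$ for all $z$, and with mass $t$ so close to $L(0)$ that $\lceil c_\epsilon t\rceil\le1+c_\epsilon L(0)$. Run the same steps with a single layer, namely $Q_1=H_0$, $\lambda_1=\lambda$, $t_1=t$ and $m_1=1-\epsilon$. Then $J\in\{0,1\}$ and $n_1=\lceil c_\epsilon t\rceil$. $\square$

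Lemmas 3 and 5 are existence statements, so the construction is not in general a practical algorithm. Under (1), however, neither lemma is needed. Take $\epsilon=\min_i\epsilon_i$, lowered if necessary to be less than one, and $\lambda=\sum_i\gamma_i\theta_i$. Draw one point from each $\nu_i$, and let $\mathfrak S(z)$ be the point belonging to the first $C_i$ which contains $z$. The acceptance probability in (LC-3) is then the density of $P_z-\epsilon\nu_i$ with respect to $\lambda$.

The whole field is produced from at most
$$N+\Big\lceil c_\epsilon\sum_i\gamma_i\Big\rceil$$
points of $E$. Breyer and Roberts note that their algorithm is biased if long runs are abandoned. With a deterministic bound on the number of draws, that difficulty disappears.

We can now give the characterization.

**Theorem 7.** *Let $P$ be any probability kernel between standard Borel spaces.*

(a) *Formula (4) holds. In particular, a finitely coupled field exists if and only if $Z$ is small of finite width and the $P_z$ have uniformly integrable densities with respect to some probability.*

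(b) *Let $0<s<1$. A field with $\mathbb ER^s<\infty$ exists if and only if $Z$ is small of finite width and*
$$\int_0^1\Big(\frac{L(u)}u\Big)^sdu<\infty.$$

(c) *A field with $\mathbb ER<\infty$ exists if and only if $Z$ is small of finite width and $L(0)<\infty$. In that case there is a field for which $R$ is bounded.*

*Proof.* If $\mathbb P(R<\infty)>0$, then $\mathbb P(R\le k)>0$ for some $k$. Parts (a) and (c) thus follow from Proposition 2 and Theorem 6.

For (b) we use an inequality of Hardy type. Since $r$ is nonincreasing and vanishes on $[1,\infty)$, we have
$$r(2u)\le\frac{T_u}u\le\sum_{i\ge0}2^ir(2^iu),\qquad0<u<1. \tag{9}$$
Raise this to the power $s$, use the subadditivity of $x\mapsto x^s$, and integrate. This gives
$$\tfrac12\,\mathbb ER^s\le\int_0^1\Big(\frac{T_u}u\Big)^sdu\le\frac{\mathbb ER^s}{1-2^{s-1}}. \tag{10}$$
Necessity follows from (10) and Proposition 2. Sufficiency follows from (10) and (8), because $u^{-s}$ is integrable on $(0,1)$. $\square$

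Neither condition in (a) implies the other. For the laws $P_z=\frac12(\delta_0+\delta_z)$, $z\in\mathbb N$, the index set is 1-small but $\rho=\frac12$. Section 5 gives bounded densities for which it is not small of finite width.

Here are two convenient ways to verify the criterion.

**Corollary 8.** *Let $P_z=p(z,\cdot)\mu$. A finitely coupled field exists in each of the following cases.*

(i) *The measure $\mu$ is a probability, the densities are uniformly integrable, and $K=\sup_z\int p(z,y)^{-a}\mu(dy)<\infty$ for some $a>0$.*

(ii) *The space $Z$ is compact metric, $E$ is Polish, $\mu$ is $\sigma$-finite, and $p$ is lower semicontinuous on $Z\times E$.*

*Proof.* (i) Hölder's inequality gives $\mu(A)^{1+1/a}\le K^{1/a}P_z(A)$. Hence (2) holds with $k=\lceil1+1/a\rceil$, $\nu=\mu^{\otimes k}$ and $\epsilon=K^{-1/a}$.

(ii) If $z_n\to z$, then $\int(p(z,\cdot)-p(z_n,\cdot))^+d\mu\to0$ by dominated convergence. The family $\{P_z\}$ is thus compact in total variation. The sum of the measures in a finite $u$-net is admissible in (3), so $\rho=0$.

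Given $z$, choose $y$ in the support of $\mu$ with $p(z,y)>0$. Then $p$ is bounded below by a positive constant near $(z,y)$, so $z$ has a 1-small neighbourhood. Finitely many such neighbourhoods cover $Z$. $\square$

**Example: Gaussian shifts in any dimension.** Let $\mu$ be the standard Gaussian product measure on $\mathbb R^d$, where $1\le d\le\infty$. Fix $\sigma>0$, and let $P_z$ be the shift of $\mu$ by $z$, for $\|z\|_2\le\sigma$.

Under $P_z$, the logarithm of the density is $\mathcal N(\|z\|_2^2/2,\|z\|_2^2)$. The Gaussian tail bound gives
$$L(u)\le\exp\big(\sigma^2/2+\sigma\sqrt{2\log(1/u)}\big).$$
Also $\int p(z,\cdot)^{-1}d\mu\le e^{\sigma^2}$, so we may take $k=2$ and $\epsilon=\frac12e^{-\sigma^2}$. By (8) and (9), there is a field such that, for all $0<u<\frac12$, with probability at least $1-2u$,
$$R\le\frac1u\Big[3+8(1+\sigma^2)\exp\big(\sigma^2/2+\sigma\sqrt{2\log(2/u)}\big)\Big].$$
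Every moment of order less than one is thus bounded independently of $d$. The same computation applies on Wiener space. Brownian motions on $[0,1]$, with all deterministic drifts of $L^2$ norm at most $\sigma$, can therefore be coupled so that only finitely many paths occur.

When $d=\infty$, both halves of (1) fail. Along any infinite set of coordinate vectors $e_i$, the densities $p(\sigma e_i,y)=\exp(\sigma y_i-\sigma^2/2)$ have infimum $0$ and supremum $\infty$ for almost every $y$. So there is no finite covering by 1-small sets, and $L(0)=\infty$. In particular, every field has $\mathbb ER=\infty$.

**Example: Sharpness of the constant.** The factor $c_\epsilon$ in Theorem 6(b) cannot be reduced. The following example is modelled on the random subset channels considered by Cubitt et al. (2011) and Oufkir et al. (2024).

Fix $0<\epsilon<1<\ell$ and put $q=(\ell-1)/(\ell-\epsilon)$. Let $E=[0,1)$, and let $Z$ be the disjoint union of the cubes $[0,1)^m$, $m\ge1$. For $z\in[0,1)^m$, set
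$$A_z=\{y:(my+z_{\lfloor my\rfloor+1})\bmod1<q\}.$$
This set has Lebesgue measure $q$. Give $P_z$ the density $\epsilon$ on $A_z$ and $\ell$ elsewhere. Then $Z$ is 1-small with constant $\epsilon$, and $L(0)=\ell$.

Take any field with $\mathbb ER<\infty$. For each $z$, the range lies in $A_z$ with probability at most $P_z(A_z)=\epsilon q$. If $z$ is uniform on $[0,1)^m$, a given set of $n$ points lies in $A_z$ with probability $q^n$ once $m$ is large. Fatou's lemma and Jensen's inequality give $q^{\mathbb ER}\le\mathbb Eq^R\le\epsilon q$. Since $\log(1/q)\le(1-\epsilon)/(\ell-1)$, we conclude that
$$\mathbb ER\ge1+c_\epsilon(\ell-1).$$
Theorem 6(b) gives a field with $R\le2+c_\epsilon\ell$.

## 4. FLOWS AND MARKOV CHAINS: WHEN COLLAPSE IS POSSIBLE

From here on $Z=E$. A *flow* for $P$ is a sequence of compositions
$$F_t=\mathfrak X^{(t)}\circ\dots\circ\mathfrak X^{(1)}$$
of independent fields for $P$. It is *homogeneous* if these fields are copies of one field. It *collapses* if, almost surely, $F_t$ is constant for some $t$.

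Foss and Tweedie (1998) showed that coupling from the past is available exactly for uniformly ergodic chains. Their construction passes to a power $P^m$ for which the whole space is 1-small; see the account in Kendall (2004). It need not yield a flow of independent one-step fields. For such flows, the next theorem reduces collapse to a local property.

**Theorem 9.** *Let $P$ be a Markov kernel on $E$ with invariant probability $\pi$. The following are equivalent.*

(a) *Some homogeneous flow collapses.*

(b) *The kernel $P$ is uniformly ergodic, and there are a measurable set $C$ with $\pi(C)>0$, a flow and a time $t\ge1$ such that $F_t(C)$ is finite with positive probability.*

*These statements hold, in particular, if $P$ is uniformly ergodic and some set of positive $\pi$-measure is small of finite width.*

*When they hold, let $\mathfrak X_0$ be any field for $P$ and let $0<\eta<1$. The flow in (a) can be built from copies of a field which equals $\mathfrak X_0$ with probability at least $1-\eta$, and its collapse time then has geometric tails.*

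*Proof.* Assume (a). For all $x,x'$ and $A$,
$$|P^t(x,A)-P^t(x',A)|\le\mathbb P(F_t\text{ is not constant})\to0.$$
Integrating $x'$ against $\pi$ gives uniform ergodicity, and (b) holds with $C=E$.

Assume (b), and write $G=F_t$. Choose $k$ such that $\Omega_0=\{|G(C)|\le k\}$ has probability $\alpha>0$.

We first find a set on which $G$ can merge any $k$ points. On $\Omega_0$, list $G(C)$ as $Y_1,\dots,Y_k$, and let $I(x)$ be the least $i$ with $G(x)=Y_i$. As $I$ is jointly measurable, all the variables $I(x)$ are measurable with respect to one countably generated $\sigma$-algebra. The $L^1$ space of that $\sigma$-algebra is separable. Hence the pseudometric
$$d(x,x')=\mathbb P\big(I(x)\ne I(x')\mid\Omega_0\big)$$
on $C$ is separable, and its balls are measurable by Fubini's theorem. Countably many balls of radius $1/(2k)$ cover $C$, so one of them, $D$, has $\pi(D)>0$. Comparing each point with the centre of $D$, we get
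$$\mathbb P\big(G(x_1)=\dots=G(x_k)\big)\ge\alpha/2,\qquad x_1,\dots,x_k\in D. \tag{11}$$

Next we steer the whole space into $D$. By uniform ergodicity, there is $m\ge1$ with $a=\inf_xP^m(x,D)>0$. Put $b=a/(m+1)$ and
$$A_j=\{x:P^j(x,D)\ge(j+1)b\},\qquad0\le j\le m.$$
Then $A_0=D$ and $A_m=E$. For $j\ge1$ and $x\in A_j$,
$$(j+1)b\le P^j(x,D)\le P(x,A_{j-1})+jb.$$
Thus $P(x,A_{j-1})\ge b$, and so $P_x\ge bP_x(\cdot\mid A_{j-1})$.

Toss a single coin with success probability $b$. For all $x\in A_j$, use a field for $P_x(\cdot\mid A_{j-1})$ with values in $A_{j-1}$ on success, and a field for the normalized remainder on failure. Off $A_j$, use any field for $P$. This defines a field $\mathfrak V_j$ for $P$ which maps all of $A_j$ into $A_{j-1}$ with probability at least $b$. Taking these fields independent, the map $V=\mathfrak V_1\circ\dots\circ\mathfrak V_m$ sends $E$ into $D$ with probability at least $b^m$.

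Now let $V,G,V',G'$ be independent, the primes denoting copies. With probability at least $b^{2m}\alpha$, the map $V'\circ G\circ V$ sends $E$ to at most $k$ points of $D$. By (11), the map $G'\circ V'\circ G\circ V$ is constant with probability at least $b^{2m}\alpha^2/2$.

Only $m+t$ kinds of field occur in this composition. Define a new field to be $\mathfrak X_0$ with probability $1-\eta$, and otherwise one of these $m+t$ kinds, chosen uniformly. In the resulting homogeneous flow, each successive block of $2(m+t)$ steps composes to a constant map with probability at least
$$\Big(\frac\eta{m+t}\Big)^{2(m+t)}\frac{b^{2m}\alpha^2}2>0.$$
The blocks are independent, so the flow collapses and the collapse time has geometric tails.

Finally, suppose that $C$ is small of finite width. Proposition 4, applied with index set $C$, gives a field with finite range on $C$ with positive probability. Extend it by any field for $P$ off $C$. If $P$ is uniformly ergodic and $\pi(C)>0$, this verifies (b) with $t=1$. $\square$

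Under (1), at least one of the sets $C_i$ has positive stationary measure. The theorem therefore covers every chain in Theorem 8 of Breyer and Roberts, although it modifies the given field in a different way. Since no density is required, it also applies directly to any uniformly ergodic Metropolis–Hastings kernel having a 1-small set of positive stationary measure.

**Example: A nonlinear autoregression.** On $\mathbb R^{\mathbb N}$, let $X_{t+1}=g(X_t)+W_t$. Here the $W_t$ are independent standard Gaussian sequences, and $g$ is measurable with $\sup_x\|g(x)\|_2<\infty$. The total variation distances between transition laws are bounded away from one, so the chain is uniformly ergodic. By the Gaussian example above, the state space is small of width two. Hence the chain has a collapsing homogeneous flow.

## 5. A CHAIN WHOSE FLOWS NEVER COLLAPSE

Breyer and Roberts suggest, after their Theorem 8, that a density should be enough to make the flow of any uniformly ergodic chain collapse. Kendall and Montana (2002) showed that a chain with a density may have no 1-small set of positive measure. This alone does not prevent collapse, which could take place over several steps. We shall now rule out every number of steps.

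The state will have infinitely many coordinates, with rapidly growing alphabets. Coordinate $n+1$ of the present state forbids a few values for coordinate $n$ of the next state. The forbidden sets are chosen so that many distinct values in coordinate $n+1$ force many distinct values in coordinate $n$ one step later.

Write $[M]=\{1,\dots,M\}$. For a large integer $M$, put
$$M'=\lceil\exp(M^{1/3})\rceil,\qquad\beta(M)=\frac1{\log M},\qquad s(M)=\Big\lfloor\frac{\log M}{10\log\log M}\Big\rfloor.$$

**Lemma 10.** *For every sufficiently large $M$, there is a set $\Gamma\subset[M']\times[M]$ with the following properties.*

(i) *It contains at most a proportion $2\beta(M)$ of each row and of each column.*

(ii) *For every $S\subset[M']$ with $|S|=s(M')$, there is $D_S\subset[M]$ with $|S|\,|D_S|\le M^{6/7}$ such that the following holds. If $B\subset[M]\setminus D_S$ and $|B|\le s(M)$, then $\{a\}\times B\subset\Gamma$ for some $a\in S$.*

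*Proof.* Write $\beta=\beta(M)$, $s=s(M)$, $s'=s(M')$ and $d=\lceil M^{1/2}\rceil$. For large $M$,
$$\beta^s\ge M^{-1/10},\qquad s\le\log M,\qquad M^{1/4}\le s'\le M^{1/3}.$$
Put each pair into $\Gamma$ independently with probability $\beta$. By Hoeffding's inequality, (i) fails with probability at most $M'e^{-2\beta^2M}+Me^{-2\beta^2M'}$, which tends to zero.

Say that $S$ *catches* $B$ if $\{a\}\times B\subset\Gamma$ for some $a\in S$. Fix $S$ of size $s'$, and fix $d$ disjoint subsets of $[M]$ of size $s$. The probability that $S$ catches none of them is
$$(1-\beta^s)^{s'd}\le\exp(-s'dM^{-1/10}).$$
The number of such choices is at most $\exp(s'\log M'+sd\log M)$. Now $\log M'=o(dM^{-1/10})$ and $s\log M=o(s'M^{-1/10})$. By the union bound, we may therefore fix $\Gamma$ satisfying (i) for which no $S$ of size $s'$ leaves $d$ disjoint sets of size $s$ uncaught.

Given $S$, let $D_S$ be the union of a maximal disjoint family of uncaught sets of size $s$. Then $|S|\,|D_S|\le s'sd\le M^{6/7}$ for large $M$. By maximality, every set of size $s$ outside $D_S$ is caught. A smaller set outside $D_S$ can be enlarged to one of size $s$ outside $D_S$, so it is caught too. $\square$

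**Theorem 11.** *For every $\eta\in(0,\frac12)$, there are a compact metric space $E$, a probability $\mu$ on $E$ and a reversible kernel $P(x,dy)=p(x,y)\mu(dy)$ with the following properties.*

(a) *We have $p\le1+\eta$ and $P^2(x,\cdot)\ge(1-2\eta)\mu$ for all $x$. In particular, $P$ is uniformly ergodic.*

(b) *The map $x\mapsto P_x$ is continuous in total variation.*

(c) *For every flow, almost surely, $F_t(E)$ is infinite for all $t$.*

*Proof.* Choose $M_1$ large and let $M_{n+1}=M_n'$. Write $\beta_n=\beta(M_n)$ and $s_n=s(M_n)$, and take $\Gamma_n\subset[M_{n+1}]\times[M_n]$ from Lemma 10. For large $M_1$ we have $M_{n+1}\ge M_n^2$ for all $n$. Hence $\sum_n\beta_n\le2/\log M_1$ and $\sum_nM_n^{-1/7}<\infty$.

Let $E=\prod_n[M_n]$, with the uniform product measure $\mu$. Define
$$N(x)=\big\{y:(x_{n+1},y_n)\notin\Gamma_n\text{ and }(y_{n+1},x_n)\notin\Gamma_n\text{ for all }n\big\}.$$
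By Lemma 10(i), $\mu(N(x))\ge1-4\sum_n\beta_n$. We take $M_1$ so large that this is at least $1/(1+\eta)$. Put
$$p(x,y)=\frac{1_{N(x)}(y)}{\mu(N(x))}.$$
The relation $y\in N(x)$ is symmetric. Thus $P$ is reversible with respect to the probability proportional to $\mu(N(x))\mu(dx)$.

Clearly $p\le1+\eta$, and the two-step density is at least $\mu(N(x)\cap N(y))\ge1-2\eta$. This proves (a). If $x$ and $x'$ agree in their first $n$ coordinates, then $\mu(N(x)\triangle N(x'))\le8\sum_{j\ge n}\beta_j$. This proves (b).

For (c), take $s_{n+1}$ points $x^i$ whose $(n+1)$th coordinates are distinct, and let $Y^i\sim P(x^i,\cdot)$ be coupled in any way. We claim that
$$\mathbb P\big(\text{the }Y^i_n\text{ take more than }s_n\text{ values}\big)\ge1-2M_n^{-1/7}. \tag{12}$$

Let $S$ be the set of the $x^i_{n+1}$, and let $B$ be the random set of the $Y^i_n$. Since $p\le2$,
$$\mathbb P(B\cap D_S\ne\emptyset)\le2|S|\,|D_S|/M_n\le2M_n^{-1/7}.$$
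If $B\cap D_S=\emptyset$ and $|B|\le s_n$, then Lemma 10(ii) gives an $i$ with $\{x^i_{n+1}\}\times B\subset\Gamma_n$. In particular $(x^i_{n+1},Y^i_n)\in\Gamma_n$, so $Y^i\notin N(x^i)$. This has probability zero, which proves (12).

Now fix a flow and integers $t,n\ge1$. Follow $s_{n+t}$ initial points with distinct $(n+t)$th coordinates. Suppose that, after $j<t$ steps, their images include $s_{n+t-j}$ points with distinct $(n+t-j)$th coordinates. Take the first such subfamily in a fixed ordering, and apply (12) to the next step, conditionally on the past. After $t$ applications we obtain
$$\mathbb P\big(|F_t(E)|\ge s_n\big)\ge1-2\sum_{j\ge n}M_j^{-1/7}.$$
As $n\to\infty$, we have $s_n\to\infty$ and the right side tends to one. Hence $F_t(E)$ is a.s. infinite, for each $t$. $\square$

The proof uses only the fact that each point being followed moves according to $P$, given the past. It therefore remains valid if each field is chosen in the light of the earlier ones.

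For this chain $L(0)\le1+\eta$, yet no field has a finite range with positive probability. The condition of finite width in Theorem 7 thus cannot be dropped, even for a compact family of densities arbitrarily close to a single one. By (a), the two-step chain has a collapsing flow, while by (c) the chain itself has none. The passage to a power of $P$ in the theorem of Foss and Tweedie is therefore unavoidable in general, even for reversible chains with bounded densities.
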